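# Approximations of Dynamic Programs: Matching the Accuracy of the Best *n*-State Truncation by Examining *n*² States

Claude

*Autonomous unpublished manuscript*

Whitt (1979) bounded the optimal return function of a monotone contraction operator model from both sides by solving the model on a subset of the states and using known bounds outside. This paper shows how to choose the subset when the data of a state are unknown until it is examined. Fix an initial state. In Whitt's model, with no further assumption, it suffices to examine that state and $pq$ others to compute a number lying, up to any positive tolerance, between the best lower bound obtainable from $p$ other states and the best upper bound obtainable from $q$ other states. For small tolerances, the count $pq$ is exactly optimal among deterministic procedures and optimal within a factor of six among randomized ones. The number computed is an estimate, not a guaranteed bound. For convex models satisfying Whitt's monotonicity condition, guaranteed bounds are obtained from linearly many states, provided that the competing subsets use a looser outside function. Only examined states are counted, not arithmetic operations.

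**1. Introduction and summary.** Extending a scheme of Fox (1971), Whitt (1979) approximated the monotone contraction operator model of Denardo (1967) by keeping a subset $U$ of the states and fixing the returns elsewhere. If the optimal return function $f$ lies between known functions $e$ and $g$, then using these outside $U$ gives bounds $f_U^-\le f\le f_U^+$. Whitt showed that, under a monotonicity condition on $e$ and $g$, the bounds tighten as $U$ grows. He also gave continuity and compactness conditions for convergence along a given sequence of subsets. The subsets themselves are left to the user, although the accuracy can depend entirely on them. Our aim is to supply the subset, with a guarantee relative to *every* subset of a given size.

The difficulty is that the best subset depends on parts of the model that have not been seen. We therefore charge for each state whose data are examined. The main result, Theorem 1, concerns a fixed initial state $s_0$ and a tolerance $\tau>0$. It implies that at most $n^2$ examinations produce a number $\hat f$ with

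$$
f_U^-(s_0)-\tau\le \hat f\le f_U^+(s_0)\qquad\text{for every }U\text{ with }|U|\le n. \tag{1.1}
$$

Nothing is assumed beyond the hypotheses of Whitt's Theorem 1. The state and action spaces are arbitrary, and the local income function need not be linear, convex or continuous under pointwise convergence. Thus discounted zero-sum stochastic games and robust Markov decision models are covered. Theorem 2 is a version in a weighted supremum norm, with $2n^2$ states and an extra factor $3/2$ in the error. Under the monotonicity condition, Theorem 3 says exactly when the bounds from finite subsets converge to $f$ at every state.

The procedure achieves (1.1) without necessarily finding a good set $U$, so it does not report its own error. Guaranteed bounds of the same quality cannot in general be obtained from any number of states depending only on $n$ (Theorem 6). They can be obtained if the model is convex, the monotonicity condition holds, and the competing subsets use a looser function than $g$ (Theorem 4). For example, consider a Markov decision model with rewards in $[0,1]$ and discount factor $c$. One nested sequence of subsets gives, with $2n$ states and outside value $1/(1-c)$, an upper bound at $s_0$ as good as that of any $n$ states with outside value $2/(1-c)$.

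The model is described in §2 and the bounds in §3. The main theorem is proved in §4. Convergence is treated in §5, convex models in §6 and sharpness in §7. Some remarks follow in §8.

Earlier work is of two kinds. White (1980), Cavazos-Cadena (1986) and, for stopping games, Wen, Guo, Guo and Zheng (2026) analyze subsets specified in advance. Subsets are grown adaptively by Dean, Kaelbling, Kirman and Nicholson (1995), Hansen and Zilberstein (2001), and McMahan, Likhachev and Gordon (2005). Closest to our question are Heinz, Kaibel, Peinhardt, Rambau and Tuchscherer (2006) and Heinz, Rambau and Tuchscherer (2011), who bound the number of states needed for a given accuracy in the worst Markov decision model of a class. Buşoniu and Munos (2012) analyze a tree search in terms of a near-optimality exponent. These guarantees do not compare the chosen subset with the best subset for the model at hand. For deterministic shortest paths, a comparison of that kind is the optimality theorem for A\* of Dechter and Pearl (1985).

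The counting argument in Theorem 1 is borrowed from complexity theory. It is the one by which Blum and Impagliazzo (1987), Hartmanis and Hemachandra (1987) and Tardos (1989) bound the decision-tree depth of a Boolean function by the product of its two certificate sizes; see Buhrman and de Wolf (2002). Lemma 4 below is what makes it apply to a real-valued fixed point whose equations are themselves unknown. The examples in §7 adapt the classical AND–OR function.

**2. Monotone contraction operators.** Let $S$ be any nonempty set of states, and let $A_s$ be a nonempty set of actions for each $s\in S$. Fix $\rho:S\to(0,\infty)$, the reciprocal of Whitt's weight $\alpha$, and $\beta:S\to\mathbb R$. Put

$$
\|x\|=\sup_{s\in S}|x(s)|/\rho(s),\qquad V=\{v:\|v-\beta\|<\infty\}.
$$

A local income function $h(s,a,v)$ defines the maximal operator $(Fv)(s)=\sup_{a\in A_s}h(s,a,v)$, which is assumed to map $V$ into $V$. The monotonicity and contraction properties together say that, for a fixed $c\in(0,1)$ and all $t\ge0$,

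$$
v\le v'+t\rho\quad\text{implies}\quad h(s,a,v)\le h(s,a,v')+ct\rho(s). \tag{2.1}
$$

Then $F$ is a monotone contraction. Its unique fixed point is the optimal return function $f$ (Denardo 1967).

Let $\gamma(v,w,T)$ be the function equal to $v$ on $T$ and to $w$ off $T$. For $T\subseteq S$ and $w\in V$, let $f_T^w$ be the fixed point of the monotone contraction

$$
v\mapsto\gamma(Fv,w,T). \tag{2.2}
$$

Throughout, $e$ and $g$ are given functions in $V$ with $e\le f\le g$. We write $f_T^-=f_T^e$ and $f_T^+=f_T^g$.

A *local procedure* knows $S,\rho,\beta,c,e$ and $g$ at the outset. It learns $A_s$ and $h(s,\cdot,\cdot)$ only by *examining* $s$, and it may use everything learned so far to choose the next state. Once the states of $T$ have been examined, $f_T^w$ is determined for every $w$. Calculation with known data is not charged.

**3. Two-sided bounds.** We begin with the standard comparison principle.

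LEMMA 1. *Let $v\in V$. If $Fv\le v$ on $T$ and $w\le v$ off $T$, then $f_T^w\le v$. The same holds with all three inequalities reversed.*

PROOF. The operator (2.2) maps $v$ to a function no larger than $v$. Its iterates from $v$ therefore decrease, and they converge to $f_T^w$. The reverse case is symmetric. ∎

In particular, $f_T^w$ is nondecreasing in $w$. Since $f_T^f=f$, this gives Whitt's inequality $f_T^-\le f\le f_T^+$. His monotonicity condition on $e$ and $g$ implies

$$
Fe\ge e\quad\text{and}\quad Fg\le g, \tag{3.1}
$$

and the next lemma is essentially his Theorem 3.

LEMMA 2. *Assume (3.1). For every $U$,*

$$
e\le f_U^-\le f\le f_U^+\le g,\qquad Ff_U^-\ge f_U^-,\qquad Ff_U^+\le f_U^+.
$$

*If $U\subseteq T$, then $f_U^-\le f_T^-$ and $f_T^+\le f_U^+$.*

PROOF. Lemma 1 with $v=g$ gives $f_U^+\le g$. On $U$ we have $Ff_U^+=f_U^+$, and off $U$ we have $Ff_U^+\le Fg\le g=f_U^+$. For $T\supseteq U$, apply Lemma 1 with $v=f_U^+$. The lower bounds are treated in the same way. ∎

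For the main theorem, (3.1) can always be arranged by clipping.

LEMMA 3. *Let $\tilde h(s,a,v)=\max\{e(s),\min\{g(s),h(s,a,v)\}\}$. The resulting model satisfies (2.1) and (3.1), and its optimal return function is $f$. Its bounds satisfy $f_U^-\le\tilde f_U^-$ and $\tilde f_U^+\le f_U^+$ for every $U$.*

PROOF. Clipping to an interval is nondecreasing and nonexpansive. Hence (2.1) is preserved, and $\tilde Fv=\max\{e,\min\{g,Fv\}\}$. This gives (3.1) and $\tilde Ff=f$. On $U$,

$$
\tilde Ff_U^+\le\max\{e,f_U^+\}=f_U^+,\qquad \tilde Ff_U^-\ge\min\{g,f_U^-\}=f_U^-.
$$

Now apply Lemma 1 in the clipped model. ∎

Suppose that $T$ has been examined and that a set $B$, disjoint from $T$, is a candidate for examination. Define

$$
\ell_{T,B}=f_T^{\gamma(g,e,B)},\qquad u_{T,B}=f_T^{\gamma(e,g,B)}. \tag{3.2}
$$

Thus $\ell_{T,B}$ is what the lower bound would become if every state of $B$ proved to be as good as possible. Similarly, $u_{T,B}$ is what the upper bound would become if every state of $B$ proved to be as bad as possible. Neither function need bound $f$, but both are known without examining $B$. Under (3.1), both lie between $e$ and $g$, by Lemma 1.

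LEMMA 4. *Assume (3.1). Let $T,U\subseteq S$ and $B\subseteq S\setminus T$.*

(a) *If $B=U\setminus T$, then $\ell_{T,B}\ge f_U^-$ and $u_{T,B}\le f_U^+$.*

(b) *If $B\cap U=\emptyset$, then $\ell_{T,B}\le f_U^+$ and $u_{T,B}\ge f_U^-$.*

PROOF. By Lemma 2, $Ff_U^-\ge f_U^-$ and $Ff_U^+\le f_U^+$ on all of $S$, and so on $T$. By Lemma 1, it remains only to compare the functions off $T$.

(a) On $B$ we have $g\ge f_U^-$ and $e\le f_U^+$. A state outside $T\cup B$ is outside $U$, so there $e=f_U^-$ and $g=f_U^+$. Hence $\gamma(g,e,B)\ge f_U^-$ and $\gamma(e,g,B)\le f_U^+$ off $T$.

(b) On $B$ we have $g=f_U^+$ and $e=f_U^-$. Elsewhere $e\le f_U^+$ and $g\ge f_U^-$. Hence $\gamma(g,e,B)\le f_U^+$ and $\gamma(e,g,B)\ge f_U^-$. ∎

**4. Choosing the subset.** Fix $s_0\in S$. Let $\mathcal U_n$ be the family of subsets containing at most $n$ states other than $s_0$.

THEOREM 1. *Let $p,q\ge0$ be integers and let $\tau>0$. There is a deterministic local procedure that, in every model of §2, examines $s_0$ and at most $pq$ other states and returns a number $\hat f$ with*

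$$
\sup_{U\in\mathcal U_p}f_U^-(s_0)-\tau\ \le\ \hat f\ \le\ \inf_{U\in\mathcal U_q}f_U^+(s_0). \tag{4.1}
$$

PROOF. Examining a state also reveals its clipped income function, and clipping only narrows the interval in (4.1). By Lemma 3 we may therefore assume (3.1).

Examine $T_0=\{s_0\}$. For $i=0,1,\dots,q$, choose $B_i\subseteq S\setminus T_i$ with $|B_i|\le p$ such that the number $z_i=\ell_{T_i,B_i}(s_0)$ satisfies

$$
z_i\ge\sup\{\ell_{T_i,B}(s_0):B\subseteq S\setminus T_i,\ |B|\le p\}-\tau. \tag{4.2}
$$

If $i<q$, examine $B_i$ and put $T_{i+1}=T_i\cup B_i$. Return

$$
\hat f=\min_{0\le i\le q}z_i.
$$

The last set $B_q$ is not examined, so at most $pq$ states other than $s_0$ are examined.

Let $U\in\mathcal U_p$. For each $i$, the set $U\setminus T_i$ is a candidate in (4.2). Lemma 4(a) gives $z_i\ge f_U^-(s_0)-\tau$ for every $i$, which proves the first inequality.

Let $U\in\mathcal U_q$. The $q+1$ sets $B_0,\dots,B_q$ are pairwise disjoint and do not contain $s_0$. Hence some $B_i$ is disjoint from $U$. For this $i$, Lemma 4(b) gives $\hat f\le z_i\le f_U^+(s_0)$. ∎

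Let

$$
G(n)=\inf_{|U|\le n}\,[f_U^+(s_0)-f_U^-(s_0)]
$$

be the best error bound at $s_0$ that Whitt's scheme can give with $n$ states.

COROLLARY 1. *For $n\ge1$ and $\tau>0$, examining at most $(n-1)^2+1$ states yields a number satisfying (1.1), and hence $|\hat f-f(s_0)|\le G(n)+\tau$.*

PROOF. Take $p=q=n-1$, and let $|U|\le n$. If $s_0\in U$, then $U\in\mathcal U_{n-1}$. Otherwise $U$ gives the same bounds at $s_0$ as the empty set. ∎

REMARK. The estimate is the optimal return of a truncated model whose outside function equals $g$ on at most $p$ states and $e$ elsewhere. If each $(Fv)(s)$ depends on only finitely many coordinates of $v$, the supremum in (4.2) is attained and we can take $\tau=0$.

We next treat many initial states at once, at a cost independent of their number. Let $\kappa:S\to[0,\infty)$ be a given function with $\kappa\rho$ bounded. Put

$$
|x|_\kappa=\sup_{s\in S}\kappa(s)|x(s)|,\qquad G_\kappa(n)=\inf_{|U|\le n}|f_U^+-f_U^-|_\kappa.
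$$

THEOREM 2. *Let $n\ge1$ and $\tau>0$. There is a deterministic local procedure that, in every model of §2, examines at most $2n^2$ states and returns a function $\hat f\in V$ with*

$$
|\hat f-f|_\kappa\le\tfrac32G_\kappa(n)+\tau.
$$

PROOF. Again we may assume (3.1). Start with $T_0=\emptyset$. For $i=0,\dots,n$, define pointwise

$$
L_i=\sup_B\ell_{T_i,B},\qquad R_i=\inf_Bu_{T_i,B},
$$

where $B$ ranges over the subsets of $S\setminus T_i$ with at most $n$ elements. These functions lie between $e$ and $g$, so

$$
D_i=\sup_{s\in S}\kappa(s)[L_i(s)-R_i(s)]
$$

is finite. Choose a state $x_i$ and two such subsets $B_i,B_i'$ with

$$
\kappa(x_i)[\ell_{T_i,B_i}(x_i)-u_{T_i,B_i'}(x_i)]\ge D_i-\tau.
$$

If $i<n$, examine both sets and put $T_{i+1}=T_i\cup B_i\cup B_i'$. Let $m$ minimize $D_i$, and return $\hat f=(L_m+R_m)/2$.

Let $|U|\le n$ and $d=f_U^+-f_U^-$. One of the $n+1$ disjoint sets $B_i\cup B_i'$ misses $U$. For that index, Lemma 4(b) gives $D_i-\tau\le|d|_\kappa$. Hence $D_m\le|d|_\kappa+\tau$. By Lemma 4(a),

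$$
R_m-d\le f_U^-\le f\le f_U^+\le L_m+d.
$$

Thus $|f-\hat f|\le d+(L_m-R_m)/2$ pointwise, and

$$
|f-\hat f|_\kappa\le|d|_\kappa+\tfrac12D_m\le\tfrac32|d|_\kappa+\tau.
$$

Take the infimum over $U$. ∎

**5. Convergence.** Let $n\to\infty$ and $\tau\to0$ in Corollary 1. The estimates then converge to $f(s_0)$ whenever *some* sequence of finite subsets makes both bounds converge there. That sequence need not be known. Its existence for every initial state is characterized by a one-step condition.

THEOREM 3. *Assume (3.1), and let $T$ and $J$ range over the finite subsets of $S$. Then $\inf_Tf_T^+=f$ on $S$ if and only if*

$$
\inf_J\,[F\gamma(f,g,J)](s)=f(s)\quad\text{for all }s. \tag{5.1}
$$

*Likewise, $\sup_Tf_T^-=f$ on $S$ if and only if*

$$
\sup_J\,[F\gamma(f,e,J)](s)=f(s)\quad\text{for all }s. \tag{5.2}
$$

*Hence $G(n)\to0$ for every initial state if and only if (5.1) and (5.2) both hold.*

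PROOF. We treat the upper bounds, the lower ones being symmetric. Since $f_T^+\ge\gamma(f,g,T)\ge f$, we have

$$
f_T^+(s)\ge[F\gamma(f,g,T)](s)\ge f(s)\quad\text{for }s\in T.
$$

By Lemma 2, the infimum of $f_T^+(s)$ may be taken over sets containing $s$. Thus (5.1) is necessary.

Conversely, assume (5.1) and let $x=\inf_Tf_T^+-f$, so that $0\le x\le g-f$. Fix $s$, a finite set $J$ and $\varepsilon>0$. By Lemma 2, there is a finite $T$ containing $s$ such that $f_T^+\le f+(\|x\|+\varepsilon)\rho$ on $J$. Since $f_T^+\le g$ everywhere,

$$
f_T^+\le\gamma(f,g,J)+(\|x\|+\varepsilon)\rho.
$$

Applying $F$ at $s$ and using (2.1), we get

$$
f(s)+x(s)\le f_T^+(s)\le[F\gamma(f,g,J)](s)+c(\|x\|+\varepsilon)\rho(s).
$$

Take the infimum over $J$ and let $\varepsilon\to0$. This gives $\|x\|\le c\|x\|$, so $x=0$.

For the last assertion, take the union of a good set for the upper bound and a good set for the lower bound, and use Lemma 2. ∎

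REMARK. Consider a countable Markov decision model, with $h(s,a,v)=r(s,a)+c\sum_jP(j\mid s,a)v(j)$ and absolutely convergent sums. Then (5.2) always holds, because the suprema over $J$ and $a$ can be interchanged. Condition (5.1) says that for each $s$ and $\varepsilon>0$ there is a finite $J$ with

$$
c\sum_{j\notin J}P(j\mid s,a)[g(j)-f(j)]\le\varepsilon+f(s)-h(s,a,f)\quad\text{for all }a\in A_s.
$$

An action may thus have a heavy tail to the extent that it is suboptimal.

**6. Convex models.** In this section we assume (3.1) and

(K) $h(s,a,\cdot)$ is convex on $V$ for all $s$ and $a$.

Markov decision models satisfy (K), whatever their action spaces. After multiplying $\rho$ by a constant, we also assume $g-e\le\rho$. By (2.1), condition (3.1) remains true when $g$ is replaced by $g+\lambda\rho$ with $\lambda\ge0$.

LEMMA 5. *The function $w\mapsto f_T^w(s)$ is convex. Given $T$, $s$ and $w$, there is a function $\pi\ge0$, vanishing on $T$ and with $\sum_j\pi(j)\rho(j)<\infty$, such that*

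$$
f_T^{w+x}(s)\ge f_T^w(s)+\sum_j\pi(j)x(j) \tag{6.1}
$$

*whenever $\|x\|<\infty$ and $x$ is negative at only finitely many states.*

PROOF. Let $v=tf_T^w+(1-t)f_T^{w'}$ with $0\le t\le1$. By (K), $Fv\le v$ on $T$. Lemma 1 then gives $f_T^{tw+(1-t)w'}\le v$, which is the asserted convexity.

The function $\varphi(x)=f_T^{w+x}(s)$ is convex and nondecreasing on the Banach space $\{x:\|x\|<\infty\}$. It is bounded above by $\varphi(\rho)$ on the unit ball. Hence it is continuous and has a subgradient $\Lambda$ at $0$. For $x\ge0$,

$$
-\Lambda(x)\le\varphi(-x)-\varphi(0)\le0,
$$

so $\Lambda$ is positive. Put $\pi(j)=\Lambda(1_{\{j\}})$. This vanishes on $T$, since $\varphi$ does not depend on the coordinates in $T$.

If $K$ is a finite set containing every state at which $x$ is negative, positivity gives $\Lambda(x)\ge\sum_{j\in K}\pi(j)x(j)$. Taking $x=\rho$ proves summability. Letting $K$ increase then proves (6.1). ∎

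We call any such $\pi$ a system of *exit weights* for $(T,s,w)$. It can be chosen from the data of $T$ alone. In a countable Markov decision model whose truncation has an optimal policy, we may take $\pi(j)$ to be the discounted probability that this policy, started at $s$, first leaves $T$ at $j$. Indeed, the truncated return of that policy is affine in the outside function, with these coefficients.

The *exit rule* with outside function $w$ starts from $T_0=\emptyset$ and $Y_0=0$. Step $i=0,1,\dots$ is as follows.

1. Choose a source state $\sigma_i$ and exit weights $\pi_i$ for $(T_i,\sigma_i,w)$. If $\pi_i=0$, stop and put $T_k=T_i$ for all $k>i$.
2. Let $t_i$ be the minimum of $[1-Y_i(j)]/[\pi_i(j)\rho(j)]$ over the states with $\pi_i(j)>0$. Put $Y_{i+1}=Y_i+t_i\pi_i\rho$.
3. Examine one minimizing state and add it to $T_i$ to form $T_{i+1}$.

The minimum is attained because $Y_i$ and $\pi_i\rho$ are summable. Throughout, $0\le Y_i\le1$, $Y_i=1$ on $T_i$, and $|T_i|\le i$. In words, mass is poured on the outside states in proportion to $\pi_i\rho$, and a state is admitted when it has collected one unit. Accumulating fractional weights in this way is a device of Cicalese and Laber (2011) for evaluating Boolean functions. For an uncontrolled random walk the rule resembles the divisible sandpile of Levine and Peres (2009).

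LEMMA 6. *Let $0\le\mu<\lambda$, $n\ge1$ and $k\ge n(1+\lambda)/(\lambda-\mu)$. Run the exit rule with $w=g+\mu\rho$ and any sources. For every $U$ with $|U|\le n$, there is a step $i<k$ at which*

$$
f_{T_i}^w(\sigma_i)\le f_U^{g+\lambda\rho}(\sigma_i). \tag{6.2}
$$

PROOF. Let $v=f_U^{g+\lambda\rho}$. By Lemma 2, applied with $g+\lambda\rho$ in place of $g$, we have $Fv\le v$ and $v\ge e\ge g-\rho$. Hence $f_{T_i}^v\le v$ by Lemma 1. Moreover, $x=v-w$ is at least $-(1+\mu)\rho$ on $U$ and equals $(\lambda-\mu)\rho$ off $U$.

If (6.2) fails at step $i$, then (6.1) gives

$$
0>f_{T_i}^v(\sigma_i)-f_{T_i}^w(\sigma_i)\ge(\lambda-\mu)\sum_{j\in S}\pi_i(j)\rho(j)-(1+\lambda)\sum_{j\in U}\pi_i(j)\rho(j).
$$

So $\pi_i\ne0$, and $U$ carries more than the fraction $(\lambda-\mu)/(1+\lambda)$ of the mass of $\pi_i\rho$.

Suppose that (6.2) fails at every step $i<k$ that is carried out. Then the rule does not stop, $|T_k|=k$, and the total mass of $Y_k$ is at least $k$. Therefore

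$$
\sum_{j\in U}Y_k(j)>k\,\frac{\lambda-\mu}{1+\lambda}\ge n,
$$

which contradicts $Y_k\le1$. ∎

THEOREM 4. *Assume (3.1), (K) and $g-e\le\rho$.*

(a) *Run the exit rule with $w=g$ and $\sigma_i=s_0$ for all $i$. Then, for all $n\ge1$, $\lambda>0$ and $k\ge(1+1/\lambda)n$,*

$$
f(s_0)\le f_{T_k}^+(s_0)\le\inf_{|U|\le n}f_U^{g+\lambda\rho}(s_0).
$$

(b) *Let $I$ be a finite nonempty set of states. Run the exit rule with $w=g+\rho$, choosing $\sigma_i\in I$ to maximize $f_{T_i}^+-f_{T_i}^-$. Then, for all $n\ge1$ and $k\ge3n$,*

$$
\max_{s\in I}\,[f_{T_k}^+(s)-f_{T_k}^-(s)]\le\inf_{|U|\le n}\ \max_{s\in I}\,[f_U^{g+2\rho}(s)-f(s)].
$$

PROOF. (a) Apply Lemma 6 with $\mu=0$. By Lemma 2, $f_{T_k}^+\le f_{T_i}^+$ for $i<k$.

(b) Fix $U$ with $|U|\le n$, and take $i$ from Lemma 6 with $\mu=1$ and $\lambda=2$. Using $e\ge g-\rho$, then convexity, and then (6.2), we have at the state $\sigma_i$

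$$
f_{T_i}^g-f_{T_i}^e\ \le\ f_{T_i}^g-f_{T_i}^{g-\rho}\ \le\ f_{T_i}^{g+\rho}-f_{T_i}^g\ \le\ f_U^{g+2\rho}-f.
$$

The left side is the largest gap on $I$ at step $i$. By Lemma 2, the gaps do not increase afterwards. ∎

REMARKS. (1) The rule uses neither $n$ nor $\lambda$. The constants do not depend on $c$ or on the numbers of actions and successor states. The example in §1 is part (a) with $e=0$, $g=\rho=1/(1-c)$ and $\lambda=1$.

(2) Suppose it is known that $Fg\le g-\theta\rho$, where $0<\theta<1$. Then $g-\theta\rho$ is itself an upper function satisfying (3.1). Apply part (a) to it, with weight $(1-\theta)\rho$ and $\lambda=\theta/(1-\theta)$. With $\lceil n/\theta\rceil$ states we obtain a guaranteed upper bound at $s_0$ at least as good as every $n$-state bound that uses the original $g$.

**7. Sharpness.** One family of Markov decision models serves for both theorems of this section. Let $p,q\ge1$. The states are $s_0$ and $pq$ leaves, arranged in $q$ rows of length $p$. Each leaf $j$ is absorbing and carries a number $r_j\in\{0,1\}$, with local income $\tfrac12r_j+\tfrac12v(j)$. At $s_0$ there is one action for each row:

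$$
h(s_0,a,v)=\frac1{2p}\sum_{j\in\text{row }a}v(j). \tag{7.1}
$$

Take $e=0$, $g=\rho=1$ and $c=\tfrac12$. Then (3.1) and (K) hold, and $f_T^w(j)=r_j$ for each leaf $j\in T$.

Call the array $(r_j)$ of *type 0* if every row has exactly one zero. Call it of *type 1* if it arises from an array of type 0 by changing one zero to a one.

THEOREM 5. *Consider a local procedure that meets either of the following requirements on all these models:*

(i) *it returns a number satisfying (4.1), where $\tau<1/(2p)$;*

(ii) *it estimates $f(s_0)$ with error less than $1/(4p)$ whenever $G(p+q)=0$.*

*If the procedure is deterministic, it examines all $pq$ leaves in some model. If it is randomized and meets the requirement with probability at least $2/3$ in each model, it examines at least $pq/6$ leaves on average in some model.*

PROOF. For type 1, the state $s_0$ and the row of ones give lower and upper bounds equal to $\tfrac12$. For type 0, the state $s_0$ and the $q$ zeros give the upper bound $\tfrac12-\tfrac1{2p}$. Adding the rest of one row makes the lower bound equal to this too. Thus $G(p+q)=0$ for both types, and under either requirement no output is acceptable for both types.

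Against a deterministic procedure, answer $r_j=1$ unless $j$ is the last unexamined leaf of its row, in which case answer $0$. As long as some leaf is unexamined, the answers are consistent with arrays of both types. So all $pq$ leaves must be examined.

Now consider a randomized procedure, an array of type 0 and a row $a$. Changing the zero of that row to a one affects the run only if that leaf is examined. The procedure succeeds with probability at least $2/3$ on both arrays, so it examines this zero with probability at least $1/3$.

Place the zeros independently and uniformly in their rows. Condition on the procedure's random choices and on all rows other than $a$. While row $a$ shows only ones, its leaves are examined in a fixed order $j_1,\dots,j_t$, where $t\le p$. The zero is found with conditional probability $t/p$. The conditional expected number of examined leaves in the row is at least

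$$
\sum_{m=1}^t\Bigl(1-\frac{m-1}p\Bigr)\ge\frac t2=\frac p2\cdot\frac tp.
$$

Removing the conditioning, each row costs at least $p/6$ examinations on average. Summing over the $q$ rows completes the proof. ∎

Part (i) shows that the count in Theorem 1 is exact. Part (ii) shows that, for small $\tau$, the order $n^2$ in Theorem 2 cannot be reduced even if $3/2$ is replaced by any larger constant.

THEOREM 6. *Let $n\ge1$ and $\lambda\ge0$. Consider deterministic local procedures that return a set $T$ of examined states with*

$$
f_T^+(s_0)\le\inf_{|U|\le n+1}f_U^{g+\lambda\rho}(s_0).
$$

(a) *If $\lambda>0$, every such procedure examines at least $n\lceil1/\lambda\rceil$ states in some finite Markov decision model.*

(b) *If $\lambda=0$, no bound depending only on $n$ holds for all finite Markov decision models.*

(c) *If (K) is dropped, no bound depending only on $n$ and $\lambda$ holds for any $\lambda$.*

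PROOF. Use arrays of type 0 with $q=n$, and let $U$ consist of $s_0$ and the zeros. Then

$$
f_U^{g+\lambda\rho}(s_0)=\frac{(1+\lambda)(p-1)}{2p},
$$

which is less than $\tfrac12$ when $\lambda(p-1)<1$. On the other hand, $f_T^+(s_0)\ge\tfrac12$ unless $T$ contains every zero. The answers used in the proof of Theorem 5 therefore force $np$ examinations.

For (a), take $p=\lceil1/\lambda\rceil$. For (b), $p$ may be arbitrarily large. For (c), replace the average over the row in (7.1) by the minimum over the row. Then $f_U^{g+\lambda\rho}(s_0)=0$ for all $p$ and $\lambda$, and the rest of the argument is unchanged. ∎

Thus, for large $n$, the factor $1+1/\lambda$ in Theorem 4(a) exceeds the best possible deterministic factor by at most one. Neither convexity nor the looser outside function can be omitted.

**8. Closing remarks.** (1) The accumulation in the exit rule matters: always adding the state of largest exit weight has no such guarantee. Give $s_0$ a large number $M$ of actions. Let each lead to its own private leaf with probability $1/n$, and otherwise uniformly to $n$ leaves shared by all actions. Take all rewards zero, $c=\tfrac12$, $e=0$ and $g=\rho=1$. The largest-weight rule examines all $M$ private leaves before its upper bound falls below $\tfrac12$. Yet $s_0$ and the shared leaves give the bound $(1+\lambda)/(2n)$, even with outside function $g+\lambda\rho$.

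(2) We make no claim that the maximization in (4.2) can be done in polynomial time. The exit rule is easier to carry out. With finitely many actions and successors per state, each step of Theorem 4(a) requires solving one finite Markov decision model and one linear system.

(3) Theorems 1 and 2 estimate returns but do not produce good decisions, and in their generality no procedure can. In the model of §7 with $p=1$, an array of type 1 has $G(2)=0$. Naming the optimal action nevertheless means locating the single one among $q$ leaves, where $q$ is arbitrary. In the setting of Theorem 4(b) the lower bound is guaranteed, so Whitt's corollary on extending policies from the lower model can be applied under its hypotheses.

**References**

[1] Blum, M. and Impagliazzo, R. (1987). Generic Oracles and Oracle Classes. *Proc. 28th IEEE Symposium on Foundations of Computer Science* 118–126.

[2] Buhrman, H. and de Wolf, R. (2002). Complexity Measures and Decision Tree Complexity: A Survey. *Theoret. Comput. Sci.* **288** 21–43.

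[3] Buşoniu, L. and Munos, R. (2012). Optimistic Planning for Markov Decision Processes. *Proc. 15th AISTATS*, PMLR **22** 182–189.

[4] Cavazos-Cadena, R. (1986). Finite-State Approximations for Denumerable State Discounted Markov Decision Processes. *Appl. Math. Optim.* **14** 1–26.

[5] Cicalese, F. and Laber, E. S. (2011). On the Competitive Ratio of Evaluating Priced Functions. *J. ACM* **58**, no. 3.

[6] Dean, T., Kaelbling, L. P., Kirman, J. and Nicholson, A. (1995). Planning under Time Constraints in Stochastic Domains. *Artificial Intelligence* **76** 35–74.

[7] Dechter, R. and Pearl, J. (1985). Generalized Best-First Search Strategies and the Optimality of A\*. *J. ACM* **32** 505–536.

[8] Denardo, E. V. (1967). Contraction Mappings in the Theory Underlying Dynamic Programming. *SIAM Rev.* **9** 165–177.

[9] Fox, B. L. (1971). Finite-State Approximations to Denumerable-State Dynamic Programs. *J. Math. Anal. Appl.* **34** 665–670.

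[10] Hansen, E. A. and Zilberstein, S. (2001). LAO\*: A Heuristic Search Algorithm That Finds Solutions with Loops. *Artificial Intelligence* **129** 35–62.

[11] Hartmanis, J. and Hemachandra, L. A. (1987). One-Way Functions, Robustness, and the Non-Isomorphism of NP-Complete Sets. *Proc. 2nd Structure in Complexity Theory Conference.*

[12] Heinz, S., Kaibel, V., Peinhardt, M., Rambau, J. and Tuchscherer, A. (2006). LP-Based Local Approximation for Markov Decision Problems. ZIB-Report 06-20, Berlin.

[13] Heinz, S., Rambau, J. and Tuchscherer, A. (2011). Local Approximation of Discounted Markov Decision Problems by Mathematical Programming Methods. Preprint, Universität Bayreuth.

[14] Levine, L. and Peres, Y. (2009). Strong Spherical Asymptotics for Rotor-Router Aggregation and the Divisible Sandpile. *Potential Anal.* **30** 1–27.

[15] McMahan, H. B., Likhachev, M. and Gordon, G. J. (2005). Bounded Real-Time Dynamic Programming: RTDP with Monotone Upper Bounds and Performance Guarantees. *Proc. 22nd International Conference on Machine Learning.*

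[16] Tardos, G. (1989). Query Complexity, or Why Is It Difficult to Separate NP$^A\cap$coNP$^A$ from P$^A$ by Random Oracles $A$? *Combinatorica* **9** 385–392.

[17] Wen, X., Guo, X., Guo, X. and Zheng, Z. (2026). Approximation and Error Bounds for Zero-Sum Stopping Games with Probability Criteria. arXiv:2611.20428.

[18] White, D. J. (1980). Finite-State Approximations for Denumerable-State Infinite-Horizon Discounted Markov Decision Processes. *J. Math. Anal. Appl.* **74** 292–295.

[19] Whitt, W. (1979). Approximations of Dynamic Programs, II. *Math. Oper. Res.* **4** 179–185.
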